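\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Convergence to equilibrium for renewable capacities]{A short proof of convergence to equilibrium in a mean field model of renewable capacities with fixed reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alasseur, Basei, Bertucci and Cecchin showed that, in their model of investment in renewable energy with a fixed reserve, the aggregate capacity converges exponentially fast to an explicit equilibrium, provided that the first unit is profitable. Their theorem rests on well-posedness results for monotone master equations. We give a short and self-contained proof, well-posedness included. The solution is built outward from the equilibrium by a scalar differential equation whose right-hand side is nonnegative and bounded, so that it is monotone and Lipschitz by construction. It is unique among solutions which are bounded above and whose drift is nonnegative at zero capacity. Examples show that these two conditions cannot be dropped, and that the Lipschitz bound in the original statement needs a missing factor, which we supply.
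\end{abstract}

\maketitle

\section{Introduction}

Each new wind or solar plant lowers the price received by all the others. Investment in renewable capacity therefore limits itself, and a regulator needs to know where it stops and how long it takes to get there. Alasseur, Basei, Bertucci and Cecchin \cite{ABBC} answer both questions for a market of many small producers. In their model the value $U(k)$ of one unit of capacity, given the aggregate capacity $k$, solves a master equation on the half-line. Their main result \cite[Theorem 4]{ABBC} gives the equilibrium capacity in closed form and bounds the distance to it, from above and from below, by decaying exponentials.

Once $U$ is known to exist and to be unique, monotone and Lipschitz, this result takes a few lines. The difficulty lies in these four properties, since the equation is nonlinear and degenerates precisely at the equilibrium. In \cite[Proposition 3]{ABBC} they are quoted from the theory of monotone master equations \cite{B,BBLL}, which goes back to Lions' lectures on mean field games. The closest argument is that of Bertucci, Bertucci, Lasry and Lions \cite[Theorem 3.1]{BBLL}, written for a model of Bitcoin mining. It obtains uniqueness and monotonicity by doubling the variables and applying a maximum principle on a quadrant. It then differentiates the equation and applies a second maximum principle to $U'+\beta(U')^2$, for a suitable $\beta>0$, to bound the slope of smooth solutions. The proofs of the two maximum principles, and the construction of a solution from the estimate, are omitted there as standard. Finite-horizon variants of the model have since been solved by shooting \cite{HLS} and by forward-backward stochastic differential equations \cite{CW}.

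In this paper we prove the four properties directly, in about a page. The equilibrium, and the value of $U$ there, can be read off the data. We start from that point and solve the equation for $U'$, inserting a positive part in the resulting quotient. The quotient then has a fixed sign and an explicit bound, so that existence, monotonicity and the Lipschitz estimate come together. The positive part is never active because the revenue is monotone. Uniqueness follows from the sign of a single derivative. We use only the theorems of Carath\'eodory and Cauchy--Lipschitz for scalar equations. The equation is never differentiated or regularized, and no maximum principle is needed.

Integrating away from a steady state is a known numerical device. It is the time-elimination method of Mulligan and Sala-i-Martin \cite{MS}, and it underlies one of the schemes in \cite[\S 2.3]{ABBC}. Truncating an equation and then removing the truncation is also classical, for instance in the method of lower and upper solutions. What we add is a truncation which turns this device into a complete proof. The last steps, from the properties of $U$ to the rate of convergence and to the comparison with a monopoly, are essentially those of \cite{ABBC}. The argument is one-dimensional, and we do not treat the adapting reserve of \cite[Section 3]{ABBC}.

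Two details of \cite[Proposition 3 and Theorem 4]{ABBC} are false if read literally, and we prove them in corrected form. First, uniqueness does not hold among all Lipschitz solutions. It requires conditions at $0$ and at infinity, which are implicit in the model and are also used in the proof in \cite{BBLL}. Second, the bound $2/(\epsilon^2\delta)$ on the Lipschitz constant is the one found in \cite{BBLL}, where the revenue parameter $hp$ equals $1$. We prove the bound $hp/(\epsilon^2\delta)$.

Section \ref{sec:main} contains the proof, first for a general revenue and then for the competitive, monopoly and subsidized markets. Section \ref{sec:examples} gives the counterexamples behind the two corrections.

\section{Long-run renewable capacity under a fixed reserve}
\label{sec:main}

\subsection{The model with a general revenue}

Let $r>0$ be the discount rate, $\delta>0$ the rate of decay of the plants, $\alpha\in\mathbb R$ the cost of installation and $\lambda>0$ the responsiveness of investment, and set $\rho=r+\delta$. A unit of capacity earns $g(k)$ per year when the aggregate capacity is $k$. Its value $U$ solves the master equation
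\begin{equation}\label{master}
-\rho U+fU'+g=0\quad\text{on }[0,\infty),\qquad\text{where } f(k)=\lambda(U(k)-\alpha)-\delta k,
\end{equation}
and the aggregate capacity follows
\begin{equation}\label{dyn}
\dot K_t=f(K_t),\qquad K_0=k_0\ge0 .
\end{equation}
A \emph{solution} of \eqref{master} is a locally Lipschitz function which satisfies it almost everywhere. A \emph{stationary state} is a zero of its drift $f$. We call a solution \emph{admissible} if
\[
U(0)\ge\alpha\qquad\text{and}\qquad \sup U<\infty .
\]
The first condition says that $f(0)\ge0$; it is the proviso under which \cite[\S 2.1]{ABBC} dispenses with boundary data. The second holds whenever $U$ is the discounted sum of revenues which are bounded above, as it is in the model.

We assume that $g:[0,\infty)\to\mathbb R$ is \emph{non-increasing} and that, for some $k^*\ge0$ and $\ell\ge0$,
\begin{equation}\label{H}
g(k^*)=\rho\Big(\alpha+\frac{\delta k^*}{\lambda}\Big),\qquad
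|g(k)-g(k^*)|\le\ell\,|k-k^*|\quad\text{for all }k\ge0 .
\end{equation}
The first relation says that $k^*$ is the zero of the strictly decreasing function
\[
G(k)=\lambda g(k)-\rho(\lambda\alpha+\delta k).
\]
By the intermediate value theorem, \eqref{H} holds for every non-increasing $\ell$-Lipschitz function $g$ with $g(0)\ge\rho\alpha$, and $k^*>0$ if this inequality is strict.

We recall Carath\'eodory's theorem \cite[Chapter 2, \S 1]{CL}. Let $I=[0,T]$ or $[0,\infty)$, and let $\Psi:I\times\mathbb R\to\mathbb R$ be bounded, measurable in the first variable and continuous in the second. Then there is a Lipschitz function $v$ on $I$ with $v(0)=0$ and $v'(x)=\Psi(x,v(x))$ almost everywhere.

\begin{prop}\label{prop:wp}
Let $g$ be non-increasing and satisfy \eqref{H}. Then \eqref{master} has exactly one admissible solution $U$. It is non-increasing, its Lipschitz constant $L$ is at most $\ell/\delta$, and its only stationary state is $k^*$.
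\end{prop}

\begin{proof}
\emph{Existence.} We treat each side of $k^*$ separately. Fix $\sigma=\pm1$ and, for $x\ge0$ such that $k^*+\sigma x\ge0$, write
\[
g(k^*+\sigma x)=g(k^*)-\sigma\gamma(x),\qquad U(k^*+\sigma x)=\frac{g(k^*)}{\rho}-\sigma v(x).
\]
The given function $\gamma$ is non-decreasing, with $0\le\gamma(x)\le\ell x$, and $v$ is the new unknown. By \eqref{H} the drift equals $-\sigma(\delta x+\lambda v)$, so that \eqref{master} becomes
\begin{equation}\label{v}
(\delta x+\lambda v)\,v'=\gamma-\rho v .
\end{equation}
Consider instead the problem
\begin{equation}\label{trunc}
v'=\frac{(\gamma(x)-\rho|v|)^+}{\delta x+\lambda|v|},\qquad v(0)=0,
\end{equation}
with the right-hand side set to $0$ at $x=0$. This right-hand side takes its values in $[0,\ell/\delta]$. Carath\'eodory's theorem thus gives a solution, and
\[
0\le v'\le \ell/\delta,\qquad v\ge0 .
\]
Now fix $x$. On $[0,x]$ we have $\gamma\le\gamma(x)$, hence $v'=0$ almost everywhere on the part of $[0,x]$ where $\rho v>\gamma(x)$. The function $s\mapsto(\rho v(s)-\gamma(x))^+$ is therefore constant on $[0,x]$, and it vanishes at $s=0$. So $\rho v(x)\le\gamma(x)$ for every $x$, and $v$ solves \eqref{v}.

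The two sides agree at $k^*$. Together they define a non-increasing, $(\ell/\delta)$-Lipschitz solution $U$. Its drift is strictly decreasing and vanishes at $k^*$, so $f(0)\ge0$ and there is no other stationary state. As $U\le U(0)$, it is admissible.

\emph{Uniqueness.} Substituting $\lambda U=f+\lambda\alpha+\delta k$ in \eqref{master}, we find that the drift of any solution satisfies
\begin{equation}\label{f}
(r-f')\,f=G\qquad\text{almost everywhere.}
\end{equation}
Since $f$ is locally Lipschitz and $|G(k)|\ge\rho\delta|k-k^*|$, the drift cannot vanish at any $k\ne k^*$. If the solution is admissible, then $f(0)\ge0$ and $f(k)\to-\infty$ as $k\to\infty$. Hence $f(k^*)=0$, and $f$, like $G$, has the sign of $k^*-k$. For the drifts $f_1,f_2$ of two admissible solutions we have $f_i'=r-G/f_i$, and so
\begin{equation}\label{diff}
\big((f_1-f_2)^2\big)'=\frac{2G}{f_1f_2}\,(f_1-f_2)^2
\end{equation}
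almost everywhere. The right-hand side is nonnegative for $k<k^*$ and nonpositive for $k>k^*$. Thus $(f_1-f_2)^2$ is largest at $k^*$, where it is zero.
\end{proof}

\begin{thm}\label{thm:conv}
Under the assumptions of Proposition \ref{prop:wp}, let $U$ be the admissible solution. For every $k_0\ge0$, equation \eqref{dyn} has a unique solution $K:[0,\infty)\to[0,\infty)$, and
\[
|k^*-k_0|\,e^{-(\lambda L+\delta)t}\le|k^*-K_t|\le|k^*-k_0|\,e^{-\delta t}.
\]
If $k_0\neq k^*$, then $K_t$ lies strictly between $k_0$ and $k^*$ for all $t>0$.
\end{thm}

\begin{proof}
The drift is Lipschitz and $f(0)\ge0$, which gives the first claim. Since $f(k^*)=0$ and the slopes of $U$ lie in $[-L,0]$, we can write $f(k)=a(k)(k^*-k)$ with $\delta\le a\le\lambda L+\delta$. Then
\[
k^*-K_t=(k^*-k_0)\exp\Big(-\int_0^ta(K_s)\,ds\Big),
\]
and the other claims follow.
\end{proof}

\begin{rem}
The following complements are not needed for the theorems below.

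(i) $U$ is also the only non-increasing solution, with no condition imposed at $0$. Indeed, such a solution has $r-f'\ge\rho$, so $|f|\le|G|/\rho$ almost everywhere by \eqref{f}. Letting $k\to k^*$ gives $f(k^*)=0$. Hence $f(0)\ge0$ and the solution is admissible.

(ii) If $g$ is continuous, \eqref{f} shows that $U$ is a $C^1$ solution away from $k^*$. Differentiating $e^{-\rho t}U(K_t)$ then gives $U(k_0)=\int_0^\infty e^{-\rho t}g(K_t)\,dt$, so $U$ is indeed the value of a unit.

(iii) If $g(k)\neq g(k^*)$ for all $k\ne k^*$, then $U$ is strictly decreasing. For $x>0$, \eqref{v} gives $\delta s\,v'(s)\le\gamma(x)-\rho v(s)$ almost everywhere on $(0,x]$, so $s^{\rho/\delta}(\gamma(x)-\rho v(s))$ is non-decreasing there. It is positive for small $s$. Hence $\rho v(x)<\gamma(x)$, and $v'>0$ almost everywhere.
\end{rem}

\subsection{Constant costs: competition and monopoly}

Let $h,p,\epsilon>0$ and $c\in\mathbb R$. A plant runs $h$ hours per year at cost $c$, and the spot price is $p/(k+\epsilon)$. We write $\bar c=hc+\rho\alpha$ for the total annual cost of a unit.

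\medskip
\textbf{The competitive market.} Small producers earn
\[
g_{agents}(k)=h\Big(\frac{p}{k+\epsilon}-c\Big)^+ .
\]
This function is non-increasing and $(hp/\epsilon^2)$-Lipschitz. Proposition \ref{prop:wp} and Theorem \ref{thm:conv} thus apply as soon as $g_{agents}(0)\ge\rho\alpha$, that is, when $\alpha\le0$ or $\bar c\le hp/\epsilon$. In the remaining case $G\le G(0)<0$, and by \eqref{f} no solution has a stationary state in $[0,\infty)$. We can now prove \cite[Theorem 4]{ABBC}.

\begin{thm}\label{thm:main}
Let $g=g_{agents}$, $\alpha\ge0$ and $\bar c<hp/\epsilon$. Then \eqref{master} has a unique admissible solution. It is non-increasing, its Lipschitz constant satisfies $L\le hp/(\epsilon^2\delta)$, and its only stationary state is
\begin{equation}\label{kstar}
k^*=\frac{1}{2\delta}\left(-\delta\epsilon-\frac{\lambda\bar c}{r+\delta}
+\sqrt{\Big(\delta\epsilon-\frac{\lambda\bar c}{r+\delta}\Big)^2+\frac{4\delta\lambda hp}{r+\delta}}\ \right)>0 .
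\end{equation}
If $0\le k_0<k^*$, then for all $t>0$ we have $k_0<K_t<k^*$ and
\[
(k^*-k_0)\,e^{-(\lambda L+\delta)t}\le k^*-K_t\le(k^*-k_0)\,e^{-\delta t}.
\]
The equilibrium is thus approached but never attained.
\end{thm}

\begin{proof}
We have $g(0)\ge hp/\epsilon-hc>\rho\alpha$, so \eqref{H} holds with $k^*>0$ and $\ell=hp/\epsilon^2$. By Proposition \ref{prop:wp} and Theorem \ref{thm:conv}, only the formula remains to be checked. As $\alpha\ge0$, \eqref{H} gives $g(k^*)>0$. The positive part is then inactive at $k^*$, and $G(k^*)=0$ reads
\[
\Big(\delta k^*+\frac{\lambda\bar c}{\rho}\Big)(\delta k^*+\delta\epsilon)=\frac{\delta\lambda hp}{\rho}.
\]
The second factor is positive, hence so is the first. Thus $k^*$ is the larger root of this quadratic equation, which is \eqref{kstar}.
\end{proof}

\textbf{A single producer.} For a monopolist, the equation in \cite{ABBC} is \eqref{master} with the marginal revenue
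\[
g_{mono}(k)=\frac{hp\epsilon}{(k+\epsilon)^2}-hc .
\]
The next statement corresponds to \cite[Proposition 5 and Theorem 6]{ABBC}.

\begin{thm}
If $\bar c<hp/\epsilon$, the conclusions of Proposition \ref{prop:wp} and Theorem \ref{thm:conv} hold for $g=g_{mono}$. The stationary state $k^*_{mono}$ is the only positive root of
\[
\Big(\delta k+\frac{\lambda\bar c}{\rho}\Big)(k+\epsilon)^2=\frac{\lambda hp\epsilon}{\rho},
\]
and it is strictly smaller than the competitive stationary state $k^*_{agents}$.
\end{thm}

\begin{proof}
The function $g_{mono}$ is decreasing and Lipschitz, and $g_{mono}(0)>\rho\alpha$. So \eqref{H} holds with $k^*_{mono}>0$. The cubic equation is a rewriting of $G_{mono}(k)=0$. Finally, $g_{agents}>g_{mono}$ on $(0,\infty)$. Hence $G_{agents}(k^*_{mono})>0$, which means that $k^*_{mono}<k^*_{agents}$.
\end{proof}

\subsection{Costs and subsidies depending on the capacity}

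With a production cost $\varphi(k)$ and a subsidy $\psi(k)$, as in \cite[\S 2.4]{ABBC}, the revenue is
\[
g(k)=h\Big(\frac{p}{k+\epsilon}-\varphi(k)+\psi(k)\Big)^+ .
\]
If $g$ is non-increasing and satisfies \eqref{H}, then Proposition \ref{prop:wp} and Theorem \ref{thm:conv} give well-posedness and exponential convergence. The subsidy may even jump away from $k^*$.

Only monotonicity is listed as a hypothesis in \cite[\S 2.4]{ABBC}, but \eqref{H} is necessary for the conclusion stated there. To see this, normalize $g$ to be right-continuous at $0$, which does not affect \eqref{master}. Suppose that an $L$-Lipschitz solution has a stationary state $k^*$. Then $U(k^*)=\alpha+\delta k^*/\lambda$ and $|f(k)|\le(\lambda L+\delta)|k-k^*|$, so \eqref{master} gives
\begin{equation}\label{nec}
|g(k)-\rho U(k^*)|\le L(\rho+\delta+\lambda L)\,|k-k^*|
\end{equation}
for almost every $k$. Since $g$ is monotone, this extends to every $k$, and \eqref{H} follows.

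\section{The uniqueness class and the Lipschitz constant}
\label{sec:examples}

We work under the assumptions of Theorem \ref{thm:main}, and denote by $f$ the drift of the admissible solution.

\medskip
\textbf{Other Lipschitz solutions.} For $b>0$, solve the regular Cauchy problem
\[
f_b'=r-G/f_b,\qquad f_b(k^*)=b .
\]
For $k>k^*$ we have $G<0$, hence $f_b\ge b+r(k-k^*)$. As $G$ grows at most linearly, $f_b'$ is bounded there. For $k<k^*$, the Cauchy--Lipschitz theorem prevents $f_b$ from meeting $f$, so $f_b>f>0$ and $f'\le f_b'\le r$. Thus $f_b$ is defined, positive and Lipschitz on $[0,\infty)$. Since \eqref{f} is equivalent to \eqref{master}, the function
\[
U_b=\alpha+\frac{f_b+\delta k}{\lambda}
\]
is a globally Lipschitz $C^1$ solution with $U_b(0)>\alpha$. It is unbounded and has no stationary state.

For $b<0$ the same argument applies with the two sides exchanged, and gives a Lipschitz function $f_b<0$. By \eqref{diff}, $|f_b-f|\le|b|$ on $[k^*,\infty)$. So $U_b$ is a Lipschitz solution which is bounded above, and $U_b(0)<\alpha$. Neither condition in the definition of admissibility can therefore be dropped.

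\medskip
\textbf{The size of $L$.} Take $r=\delta=\lambda=\epsilon=h=1$, $\alpha=0$, $p=24$ and $c=10$. Then $k^*=1$, $g(0)=14$ and $g(1)=2$. At $k=0$, inequality \eqref{nec} reads $12\le L(3+L)$, which forces $L>2=2/(\epsilon^2\delta)$. The bound $2/(\epsilon^2\delta)$ thus fails in general. Theorem \ref{thm:main} implies it whenever $hp\le2$.

\end{document}
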